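\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Top}{\mathsf{T}}
\newcommand{\Qop}{\mathsf{Q}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\begin{document}
\title{Learning Chance-Constrained MDPs with Bisected Bellman Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chance-constrained MDPs (CCMDPs) limit the probability that a trajectory exceeds a cost budget. The best known generative-model bound, due to Lu and Yi, is linear in the number $d_0$ of successors of a state--action pair and requires a planning oracle. We remove both restrictions. For any fixed number $m$ of constraints and an arbitrary transition kernel, a polynomial-time algorithm attains the minimax sample complexity $\widetilde\Theta(|\Sset||\Aset|[(1-\gamma)^{-3}\eps^{-2}+(1-\gamma)^{-1}\rho^{-2}])$, where $\eps$ is the reward accuracy and $\rho$ is the safety margin. On dense kernels this saves a factor $|\Sset|$. The output satisfies the original chance constraints, competes with all randomized history-dependent policies that have the margin, and mixes at most $m+1$ deterministic policies. We prove that mixing is necessary for this improvement. For general $m$, we replace $d_0$ by $\min\{m,d_0,(1-\gamma)^{-1}\}$ and show that this factor is unavoidable in the safety term, up to logarithms. The main tool is a \emph{bisected Bellman recursion}, which solves an $H$-step problem with $1+\log_2H$ sample batches and no burn-in cost.
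\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent in a safety-critical system must keep its costs under control while it collects reward. Constrained Markov decision processes (CMDPs) express this through bounds on expected costs \citep{Altman,Vaswani}. Chance-constrained MDPs (CCMDPs) bound the probability of a bad trajectory instead \citep{Ono}:
\[
\Pp_\pi\Big(\sum\nolimits_{t\ge0}\gamma^tc(s_t,a_t)>d\Big)\le\delta .
\]
Lu and Yi \citep{LuYi} recently proved that, given a certified planning oracle, a safe and near-optimal deterministic policy can be learned from
\begin{equation}
\widetilde O(d_0D_\star)\ \text{ samples},\qquad
D_\star:=|\Sset||\Aset|\left(\frac1{(1-\gamma)^3\eps^2}+\frac1{(1-\gamma)\rho^2}\right),
\label{eq:Dstar}
\end{equation}
when each transition row has at most $d_0$ successors. Their lower bound is $\Omega(D_\star)$. For general kernels the two bounds differ by a factor $|\Sset|$.

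The gap comes from sample reuse. A good policy must track time and accumulated cost, so each transition row enters many Bellman backups, whose continuation values depend on the samples of that same row. Controlling all possible continuations at once costs the factor $d_0$. Drawing new samples at each time step costs a factor of the horizon. Appendix~\ref{app:related} reviews the literature.

This paper makes three contributions.

\paragraph{Bisected Bellman recursions.}
We compute value functions in dyadic order: first at the middle of the horizon, then at the quarter points, and so on. All blocks of one level share a sample batch. Within a block, the empirical recursion is trapped between two risk-sensitive recursions that do not depend on that batch. This avoids both costs above.

\paragraph{Model-based learning without bounded support or an oracle.}
We learn a safe and near-optimal policy from $\widetilde O(\min\{m,d_0\}D_\star)$ samples, in polynomial time for fixed $m$ (Theorem~\ref{thm:upper}). For fixed $m$ this is minimax optimal (Theorem~\ref{thm:lower}). The output randomizes once, at time zero. A learner that must return a deterministic policy cannot avoid the factor $d_0$ (Theorem~\ref{thm:det}).

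\paragraph{Model-free learning with many constraints.}
A second algorithm uses $\widetilde O(D_\star/(1-\gamma))$ samples, with logarithmic dependence on $m$ (Theorem~\ref{thm:free}). The two algorithms together give $\widetilde O(k_\star D_\star)$, where
\[
k_\star:=\min\{m,\ d_0,\ (1-\gamma)^{-1}\}.
\]
Theorem~\ref{thm:lower} shows that the safety term must carry this factor.

\section{Chance-Constrained Markov Decision Processes}
\label{sec:problem}
We use the model of \citep{LuYi}. The state space $\Sset$ and action space $\Aset$ are finite. The learner knows the discount $\gamma\in(0,1)$, the initial law $\mu$, the reward $r:\Sset\times\Aset\to[0,1]$, and $m\ge1$ constraints $(c_i,d_i,\delta_i)$ with $c_i:\Sset\times\Aset\to[0,1]$ and $\delta_i\in(0,1)$. The kernel $P$ is unknown. One query to the generative model returns an independent draw from a chosen row $P(\cdot\mid s,a)$. We write $d_0\le|\Sset|$ for a known bound on the support size of each row. This is no restriction, since $d_0=|\Sset|$ is allowed.

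Policies may be randomized and history-dependent. Put
\[
C_i=\sum_{t\ge0}\gamma^tc_i(s_t,a_t),\qquad
q_{P,i}(\pi)=\Pp_\pi(C_i>d_i),\qquad
J_P(\pi)=\E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t).
\]
A policy is \emph{safe} if $q_{P,i}(\pi)\le\delta_i$ for all $i\in[m]$. For a margin $\rho\in(0,1]$ and a budget slack $\nu\in(0,1]$, define
\[
\Pi_{\rho,\nu}=\{\pi:\Pp_\pi(C_i>d_i-\nu)\le\delta_i-\rho,\ i\in[m]\},
\qquad
V^\star_{\rho,\nu}=\sup\nolimits_{\pi\in\Pi_{\rho,\nu}}J_P(\pi).
\]
For $0<\eps\le(1-\gamma)^{-1}$, an \emph{$\eps$-solution} is a safe policy with $J_P(\pi)\ge V^\star_{\rho,\nu}-\eps$.

Our sample bounds depend on $\nu$ only through logarithms. The comparator $V^\star_\rho$ of \citep{LuYi} is the best value of a deterministic policy that has margin $\rho$ under a rounded test of width $\bar\eta_\eps=\min\{\eps/8,(1-\gamma)/128\}$. Appendix~\ref{app:rounding} shows that ours is at least as strong:
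\begin{equation}
V^\star_{\rho,\nu}\ge V^\star_\rho\qquad\text{for }\nu=(1-\gamma)\bar\eta_\eps/2 .
\label{eq:comparator}
\end{equation}

\section{Bisected Bellman Recursions}
\label{sec:bisect}
We first reduce weighted combinations of reward and safety to finite-horizon problems with memory. We then solve these problems from shared samples.

\subsection{Scalar Problems with Memory}
Let $H=2^K$ be the smallest power of two satisfying the first condition below, and define $\eta$ and $\omega$ by the other two:
\[
H\ge\frac1{1-\gamma}\log\frac4{(1-\gamma)\min\{\nu,\eps\}},\qquad
\eta=\frac\nu{2H},\qquad
\omega=\frac{\min\{\rho,(1-\gamma)\eps\}}8 .
\]
Following \citep{LuYi}, we round costs upward. The spent budget starts at $b_0=0$ and evolves as $b_{i,h+1}=b_{i,h}+\lceil\gamma^hc_i(s_h,a_h)/\eta\rceil$. Define $m+1$ utilities in $[0,1]$ and their means by
\[
U_0=(1-\gamma)\sum_{h<H}\gamma^hr(s_h,a_h),\qquad
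U_i=\ind\{\eta b_{i,H}\le d_i-\nu/2\},\qquad
u(\pi)=(\E_\pi U_i)_{i=0}^m .
\]
The policies we construct play a fixed action from time $H$ on.

\begin{lemma}[Two-sided rounding]
\label{lem:rounding}
For $i\in[m]$, we have $\{C_i\le d_i-\nu\}\subseteq\{U_i=1\}\subseteq\{C_i\le d_i\}$. Every policy satisfies $0\le J_P(\pi)-u_0(\pi)/(1-\gamma)\le\eps/4$.
\end{lemma}

The proof is in Appendix~\ref{app:rounding}.

\begin{definition}[Memory problem]
A memory problem consists of finite sets $\mathcal X_h=\Sset\times\mathcal B_h$ for $0\le h\le H$, known maps $B_h:\mathcal X_h\times\Aset\to\mathcal B_{h+1}$, and known nonnegative rewards $g_h(x,a)$ for $h<H$ and $g_H(x)$. Action $a$ moves $x=(s,b)$ to $(s',B_h(x,a))$, where $s'\sim P(\cdot\mid s,a)$. From every state of every layer, the total remaining reward is at most one along each path of positive probability. We write $X=\max_h|\mathcal X_h|$.
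\end{definition}

For a probability vector $\lambda=(\lambda_0,\ldots,\lambda_m)$, maximizing $\lambda^\top u(\pi)$ is a memory problem. Take $\mathcal B_h=\{0,\ldots,h\lceil1/\eta\rceil\}^m$ and
\begin{equation}
g_h^\lambda(x,a)=\lambda_0(1-\gamma)\gamma^hr(s,a),\qquad
g_H^\lambda(x)=\sum\nolimits_{i=1}^m\lambda_i\ind\{\eta b_i\le d_i-\nu/2\}.
\label{eq:scalarized}
\end{equation}
Here $X\le|\Sset|(4H^2/\nu)^m$.

\subsection{Bisection of the Horizon}
For a bounded random variable $Y$, let $\psi_\theta(Y)=\theta^{-1}\log\E e^{\theta Y}$ for $\theta>0$, and let $\psi_0(Y)=\E Y$. The risk-sensitive Bellman operators \citep{HowardMatheson} are
\[
\Qop_h^\theta W(x,a)=g_h(x,a)+\psi_\theta\big(W(s',B_h(x,a))\big),\qquad
\Top_h^\theta W(x)=\max_a\Qop_h^\theta W(x,a),
\]
with $s'\sim P(\cdot\mid s,a)$. Write $\Top^\theta_{h:h'}=\Top^\theta_h\cdots\Top^\theta_{h'-1}$. A hat indicates that an empirical kernel replaces $P$. All these operators are monotone and commute with adding a constant. The optimal expected value over all policies is $V_0^\star=\Top^0_{0:H}g_H$.

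\begin{algorithm}[ht]
\caption{Bisected Bellman recursion}
\label{alg:bisect}
\begin{algorithmic}[1]
\Require Memory problem with $H=2^K$, accuracy $\omega$, independent empirical kernels $\widehat P^1,\ldots,\widehat P^{K+1}$, each with $n$ samples per row $(s,a)$
\State Set $\alpha=\omega/(2K+2)$ and $W_H=g_H$.
\For{$j=1,\ldots,K$}
\State Set $\ell=H/2^j$.
\State For each odd multiple $h<H$ of $\ell$, use $\widehat P^j$ to compute $W_h=\widehat\Top^{(2j-1)\alpha}_{h:h+\ell}W_{h+\ell}$.
\EndFor
\State \Return $\pi_h(x)\in\arg\max_a\widehat\Qop_h^{(2K+1)\alpha}W_{h+1}(x,a)$ for $0\le h<H$, computed with $\widehat P^{K+1}$.
\end{algorithmic}
\end{algorithm}

In round $j$, the index $h+\ell$ is a multiple of $2\ell$, so $W_{h+\ell}$ was fixed before that round.

\begin{proposition}[Burn-in-free scalar learning, proof in Appendix~\ref{app:bisect}]
\label{prop:bisect}
Let $\omega\in(0,1]$, $\zeta\in(0,1)$, $L=\log(4(K+1)HX|\Aset|/\zeta)$, and $n\ge53(K+2)^2HL/\omega^2$. With probability at least $1-\zeta$, the policy returned by Algorithm~\ref{alg:bisect} has expected total reward at least $V_0^\star(x)-\omega$ from every $x\in\mathcal X_0$.
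\end{proposition}

\paragraph{Why the samples can be shared.}
Raising $\theta$ by $\alpha$ raises a backup by an amount proportional to $\alpha$ times its variance. This absorbs the variance term in Bernstein's inequality. Hence, up to a small additive error, the empirical recursion at $\theta$ lies between the true recursions at $\theta-\alpha$ and $\theta+\alpha$. Only those two recursions need concentration bounds. One such comparison estimates values, but a policy requires one-step inequalities. Each round halves the length of the blocks on which a Bellman inequality is known, and raises $\theta$ by $2\alpha$. After $K$ rounds the blocks have length one.

\section{Model-Based Learning with Bisected Recursions}
\label{sec:model-based}
We now turn scalar solutions into a safe policy and state the upper and lower bounds.

\subsection{Certified Mixture Learning}
\label{sec:mixture}
The learner generates candidates, evaluates them, and solves a linear program.

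\paragraph{Candidate generation.}
Let $\Lambda$ be the set of probability vectors in $\mathbb R^{m+1}$ whose entries are multiples of $1/\lceil(m+1)/\omega\rceil$. For each $\lambda\in\Lambda$, run Algorithm~\ref{alg:bisect} on \eqref{eq:scalarized} with failure probability $\zeta/(2|\Lambda|)$. All runs use the same $K+1$ kernels. This gives a list $\mathcal L=\{\pi_\lambda:\lambda\in\Lambda\}$.

\paragraph{Policy evaluation.}
A \emph{table} $F$ holds one independent draw $F_h(s,a)\sim P(\cdot\mid s,a)$ for each $h<H$ and each $(s,a)$. Let $y_i(\pi;F)$ be the mean of $U_i$ when $s_0\sim\mu$, actions follow $\pi$, and $s_{h+1}=F_h(s_h,a_h)$. A trajectory reads each layer once, so $\E y(\pi;F)=u(\pi)$. Let $\widehat u(\pi)$ be the average of $y(\pi;F)$ over $M=\lceil\log(4(m+1)|\mathcal L|/\zeta)/(2\omega^2)\rceil$ new tables.

\paragraph{Certified linear program.}
Compute a basic optimal solution of
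\begin{equation}
\max_{w\ge0,\ \sum_\pi w_\pi=1}\ \sum_{\pi\in\mathcal L}w_\pi\widehat u_0(\pi)
\qquad\text{s.t.}\quad
\sum_{\pi\in\mathcal L}w_\pi\widehat u_i(\pi)\ge1-\delta_i+\omega,\quad i\in[m].
\label{eq:lp}
\end{equation}
The output $\widehat\pi$ draws one policy from $w$ at time zero and follows it. If \eqref{eq:lp} is infeasible, the learner reports failure.

When $d_0<m$, we use a cheaper variant based on the argument of \citep{LuYi}. It forms a single empirical kernel, takes $\pi_\lambda$ optimal for \eqref{eq:scalarized} under that kernel, and computes $\widehat u$ under the same kernel.

\subsection{Sample Complexity Guarantees}
Let $\iota=\log\big(|\Sset||\Aset|/(\zeta\omega\nu(1-\gamma))\big)$, and recall $D_\star$ from \eqref{eq:Dstar}. Throughout, $C$ and $c$ denote positive universal constants. The next three theorems are proved in Appendices~\ref{app:upper}--\ref{app:det}.

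\begin{theorem}[Upper bound for arbitrary kernels]
\label{thm:upper}
Let $\zeta\in(0,1)$, $\rho,\nu\in(0,1]$, and $0<\eps\le(1-\gamma)^{-1}$, and suppose $\Pi_{\rho,\nu}\ne\emptyset$. Certified mixture learning uses at most
\[
C\min\{m,d_0\}\,|\Sset||\Aset|\left(\frac1{(1-\gamma)^3\eps^2}+\frac1{(1-\gamma)\rho^2}\right)\iota^5
\]
samples. With probability at least $1-\zeta$, it returns a mixture $\widehat\pi$ of at most $m+1$ deterministic policies such that $q_{P,i}(\widehat\pi)\le\delta_i$ for all $i$ and $J_P(\widehat\pi)\ge V^\star_{\rho,\nu}-\eps$. For fixed $m$, the number of arithmetic operations, including evaluations of $\exp$ and $\log$, is polynomial in $|\Sset|$, $|\Aset|$, $(1-\gamma)^{-1}$, $\eps^{-1}$, $\rho^{-1}$, $\nu^{-1}$, and $\log(1/\zeta)$.
\end{theorem}

\begin{theorem}[Lower bound for arbitrary policies]
\label{thm:lower}
Let $|\Sset|\ge16$, $|\Aset|\ge3$, $(1-\gamma)^{-1}\ge\log_2|\Sset|$, $3\le d_0\le|\Sset|$, and $m\ge1$. Let $\eps\le c/(1-\gamma)$, $\rho\le c/\log^2(2k_\star)$, and $\nu\le c(1-\gamma)^2$. Suppose a learner makes at most $D$ adaptive queries and returns an $\eps$-solution with probability at least $2/3$ on every CCMDP with these parameters and $\Pi_{\rho,\nu}\ne\emptyset$. Then
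\[
D\ge c|\Sset||\Aset|\left(\frac1{(1-\gamma)^3\eps^2}+\frac{k_\star}{\log^4(2k_\star)}\cdot\frac1{(1-\gamma)\rho^2}\right).
\]
\end{theorem}

\begin{theorem}[Lower bound for deterministic policies]
\label{thm:det}
Let $|\Sset|$, $|\Aset|$, and $\gamma$ be as in Theorem~\ref{thm:lower}. Let $m=1$, $C\le d_0\le|\Sset|$, $\nu\le1/32$, $\rho\le c/(d_0\log^2d_0)$, and $\eps\le\rho/(1-\gamma)$. Consider a learner that makes at most $D$ adaptive queries and returns a deterministic, possibly history-dependent, policy. Suppose that whenever $\Pi_{\rho,\nu}$ contains a deterministic stationary policy, the output is safe and within $\eps$ of the best such policy with probability at least $2/3$. Then
\[
D\ge c\,\frac{d_0}{\log^4d_0}\cdot\frac{|\Sset||\Aset|}{\rho^2}.
\]
\end{theorem}

\paragraph{Comparison with prior CCMDP learning.}
With $\nu$ as in \eqref{eq:comparator}, Theorem~\ref{thm:upper} replaces the factor $d_0$ in \citep[Theorem~1]{LuYi} by $\min\{m,d_0\}$, needs no oracle, and has a comparator at least as strong. Unlike that theorem, it returns a mixture, and Theorem~\ref{thm:det} shows that this change is forced. Take $m=1$, $d_0=|\Sset|$, $(1-\gamma)^{-1}=\log_2|\Sset|$, $\eps=\rho/(1-\gamma)$, and $\rho$ small. A deterministic output then needs $\widetilde\Omega(|\Sset|^2|\Aset|/\rho^2)$ samples, while $\widetilde O(|\Sset||\Aset|/\rho^2)$ suffice for a mixture of two policies. Our running time is compatible with the NP-hardness result of \citep{LuYi}, which concerns exact deterministic planning.

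\paragraph{Comparison with additive objectives.}
Learning all convex combinations of $m$ additive rewards costs a factor $\min\{|\Sset|,\log(em)\}$ \citep{Wang}. By Theorem~\ref{thm:lower}, $m$ chance constraints can cost a factor almost linear in $m$.

Proposition~\ref{prop:bisect} also applies to ordinary $H$-step MDPs with a time-homogeneous kernel and known rewards in $[0,1]$: use trivial memory, divide rewards by $H$, and pad the horizon to a power of two. It gives $\widetilde O(|\Sset||\Aset|H^3/\eps^2)$ samples for every $\eps\in(0,H]$. This rate is known for small $\eps$ \citep{Sidford}, and a tight analysis of the time-homogeneous case is listed as open in \citep{LiWei}.

\section{Model-Free Learning with Many Constraints}
\label{sec:free}
When both $m$ and $d_0$ exceed the horizon, it is cheaper to learn the weights $\lambda$ online.

\subsection{Exponential Weights on Sampled Tables}
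Algorithm~\ref{alg:free} tries to meet a target vector $v\in[0,1]^{m+1}$. We set $v_i=1-\delta_i+\rho$ for $i\in[m]$ and run it once for each $v_0\in\{0,\omega,2\omega,\ldots\}\cap[0,1]$, always on the same tables. The outputs form the list $\mathcal L$. We then evaluate them on new tables and solve \eqref{eq:lp}.

\begin{algorithm}[ht]
\caption{Model-free target matching}
\label{alg:free}
\begin{algorithmic}[1]
\Require Target $v$, independent tables $F^1,\ldots,F^T$, step size $\theta=\omega/2$
\State Let $\lambda^1$ and every $\pi^1_h(\cdot\mid x)$ be uniform.
\For{$t=1,\ldots,T$}
\State Set $V_H^t=g_H^{\lambda^t}$.
\For{$h=H-1,\ldots,0$ and each $x=(s,b)\in\mathcal X_h$}
\State $Q_h^t(x,a)=g_h^{\lambda^t}(x,a)+V^t_{h+1}(F_h^t(s,a),B_h(x,a))$ for all $a$.
\State $V_h^t(x)=\theta^{-1}\log\sum_a\pi_h^t(a\mid x)\exp(\theta Q_h^t(x,a))$.
\State $\pi_h^{t+1}(a\mid x)=\pi_h^t(a\mid x)\exp(\theta[Q_h^t(x,a)-V_h^t(x)])$ for all $a$.
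\EndFor
\State Set $y^t=y(\pi^t;F^t)$ and $\lambda_i^{t+1}\propto\lambda_i^t\exp(-\theta[y_i^t-v_i])$.
\EndFor
\State \Return the uniform mixture of $\pi^1,\ldots,\pi^T$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Guarantees}
\begin{theorem}[Model-free upper bound]
\label{thm:free}
Under the hypotheses of Theorem~\ref{thm:upper}, take $T=\lceil64H\omega^{-2}\log(2(m+2)|\Aset|/\zeta)\rceil$. The procedure above uses at most
\[
C(1-\gamma)^{-1}D_\star\,\iota^2(\iota+\log m)
\]
samples and returns an $\eps$-solution with probability at least $1-\zeta$.
\end{theorem}

\paragraph{Discussion.}
The proof is in Appendix~\ref{app:free}. Theorems~\ref{thm:upper} and~\ref{thm:free} give the upper bound $\widetilde O(k_\star D_\star)$. In the parameter range of Theorem~\ref{thm:lower}, the minimax sample complexity is therefore $\widetilde\Theta(k_\star D_\star)$ whenever $k_\star$ is bounded or $\rho=O((1-\gamma)\eps)$. The model-free result of \citep{LuYi} is of a different kind: it needs only rollouts, and it guarantees approximate stationarity.

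\section{Conclusion}
Bisecting the horizon lets a learner share samples across time steps and budget states at logarithmic cost. For a fixed number of chance constraints, this gives the minimax rate on arbitrary kernels in polynomial time. The number of successors matters when the output must be deterministic or when there are many constraints.

\paragraph{Limitations and Future Directions.}
Both algorithms use a generative model and take time exponential in $m$. When $k_\star$ is large and $\rho\gg(1-\gamma)\eps$, we do not know whether the reward term must grow with $k_\star$. For deterministic outputs, the joint dependence on $d_0$ and the horizon remains open.

\newpage
\appendix
\section*{Roadmap for the appendix}
\begin{itemize}
\item Appendix~\ref{app:related} discusses earlier work and the sources of our tools.
\item Appendix~\ref{app:rounding} proves the rounding lemma and compares the two comparators.
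\item Appendix~\ref{app:bisect} analyzes the bisected recursion.
\item Appendix~\ref{app:upper} proves the model-based upper bound.
\item Appendices~\ref{app:lower} and~\ref{app:det} prove the two lower bounds.
\item Appendix~\ref{app:free} proves the model-free upper bound.
\end{itemize}

\section{Related Work}
\label{app:related}
\paragraph{Chance-Constrained MDPs.}
The closest work is \citep{LuYi}. We take from it the model, the margin $\rho$, conservative rounding, and the KL argument used when $d_0<m$. For known models, Lagrangian dynamic programming appears in \citep{Ono}, and polynomial-time approximation through rounded budgets appears in \citep{McMahanZhu,McMahan}. Ch\'avez and Li \citep{Chavez} combine cost augmentation with a generative model for Lipschitz static risk measures. Their kernels vary with time, so each stage has its own samples.

\paragraph{Finite-Sample Analysis for Model-Based Algorithms.}
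Minimax rates are known for discounted MDPs \citep{Azar,Agarwal,LiWei} and CMDPs \citep{Vaswani}. The absorbing-state argument of \citep{Agarwal} summarizes the influence of a row by one scalar. In our problem a row influences one value for each time and budget. For time-homogeneous finite-horizon models, the planning bound of \citep{Ren} has a lower-order term that grows with the number of states. Proposition~\ref{prop:bisect} has no such term.

\paragraph{Time Decomposition and Model-Free Algorithms.}
Solving time blocks in parallel from approximate boundary values recalls the parareal method \citep{Parareal}. Chen, Lu, and Zhang \citep{ChenLuZhang} use a dyadic schedule for discounted MDPs. They estimate differences of slowly changing value iterates, whereas our layers have different state spaces and need not be close. To our knowledge, the bisection and its risk-sensitive comparison argument are new. Evaluation on shared tables follows \citep{Pegasus}. Algorithm~\ref{alg:free} combines a soft policy update in the style of \citep{DPP} with exponential weights \citep{CBL}.

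\paragraph{Lower-Bound Techniques.}
Slowly exiting states with a hidden good action are standard \citep{Azar,LuYi}. Wang \citep{Wang} uses rare exits to many outcomes and decodes a policy through its action weights before the exit, as we do. Moment-matching priors come from the estimation of nonsmooth functionals \citep{LNS,CaiLow}. We add two reductions: chance constraints can force a policy to commit to a sign vector, and determinism can force it to select exactly half of the successors.

\section{Proof of Lemma~\ref{lem:rounding}}
\label{app:rounding}
The choice of $H$ gives $\gamma^H/(1-\gamma)\le\min\{\nu,\eps\}/4$, which proves the reward claim. Rounding adds at most $H\eta=\nu/2$ to the cost of the first $H$ steps. Thus $C_i-\nu/4\le\eta b_{i,H}\le C_i+\nu/2$, and both inclusions follow.\hfill$\square$

\paragraph{Relation to the comparator of Lu and Yi.}
Their test has horizon $H'=\lceil(1-\gamma)^{-1}\log(1/((1-\gamma)\bar\eta_\eps))\rceil\ge2/(1-\gamma)$. A trajectory that passes it has cost at most $d_i-\bar\eta_\eps$ in the first $H'$ steps. Since $\log\gamma\le-(1-\gamma)-(1-\gamma)^2/2$, the remaining cost is at most $\gamma^{H'}/(1-\gamma)\le\bar\eta_\eps e^{-(1-\gamma)}$. Hence $C_i\le d_i-(1-\gamma)\bar\eta_\eps/2$. Every policy in their comparator set therefore lies in $\Pi_{\rho,\nu}$, which proves \eqref{eq:comparator}.

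\section{Proof of Proposition~\ref{prop:bisect}}
\label{app:bisect}
There are four steps. We compare single backups, compare blocks, propagate an invariant through the rounds, and extract the policy. Put $\kappa=23L/(\alpha n)$.

\step{Step 1: Compare single backups.}
\begin{lemma}[One-step comparison]
\label{lem:one-step}
Let $Y\in[0,1]$ and $\alpha\le\theta\le1-\alpha$. Let $\widehat\psi_\theta(Y)$ be computed from the empirical law of $n$ independent copies of $Y$. With probability at least $1-2e^{-L}$,
\[
\psi_{\theta-\alpha}(Y)-\kappa\le\widehat\psi_\theta(Y)\le\psi_{\theta+\alpha}(Y)+\kappa .
\]
\end{lemma}
\begin{proof}
Let $v=\operatorname{Var}Y$ and $\phi(z)=\log\E e^{zY}$. For $z\in[0,1]$, $\phi''(z)$ is the variance of $Y$ under a tilted law whose density is at least $1/e$. Thus $\phi''(z)\ge v/e$. Since $\psi_z(Y)=\int_0^1\phi'(tz)\,dt$, its derivative in $z$ is $\int_0^1t\phi''(tz)\,dt\ge v/(2e)$. Both $\psi_{\theta+\alpha}-\psi_\theta$ and $\psi_\theta-\psi_{\theta-\alpha}$ are therefore at least $\alpha v/(2e)$.

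The variable $Z=e^{\theta Y}/\theta$ is an $e$-Lipschitz function of $Y$. It has variance at most $e^2v$ and range at most $e$. The logarithm is $1$-Lipschitz on $[1,\infty)$. By Bernstein's inequality and the AM--GM inequality, with probability at least $1-2e^{-L}$,
\[
|\widehat\psi_\theta-\psi_\theta|\le|\widehat\E Z-\E Z|
\le e\sqrt{\frac{2vL}n}+\frac{eL}n
\le\frac{\alpha v}{2e}+\frac{(e^3+e)L}{\alpha n}.
\]
Since $e^3+e<23$, the lemma follows.
\end{proof}

\step{Step 2: Compare blocks.}
Empirical rows are almost surely supported on the true rows. Any function obtained from $g_H$ by true or empirical backups thus lies between zero and the largest possible remaining reward. In particular, it takes values in $[0,1]$.

Fix a round $j\le K$ and condition on the earlier batches. Let $\theta=(2j-1)\alpha$ and $\ell=H/2^j$, and let $h$ be an odd multiple of $\ell$. For $h\le t\le h+\ell$, define $W^\pm_t=\Top^{\theta\pm\alpha}_{t:h+\ell}W_{h+\ell}$. These functions do not depend on $\widehat P^j$. Apply Lemma~\ref{lem:one-step} to $W^+_{t+1}$ and $W^-_{t+1}$ at each $(t,x,a)$ with $h\le t<h+\ell$, and maximize over $a$:
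\[
\widehat\Top_t^\theta W^-_{t+1}\ge W^-_t-\kappa,\qquad
\widehat\Top_t^\theta W^+_{t+1}\le W^+_t+\kappa .
\]
The operator $\widehat\Top^\theta_t$ is monotone and commutes with constants. Backward induction on $t$ therefore gives
\begin{equation}
\Top^{(2j-2)\alpha}_{h:h+\ell}W_{h+\ell}-\kappa\ell\ \le\ W_h\ \le\ \Top^{2j\alpha}_{h:h+\ell}W_{h+\ell}+\kappa\ell .
\label{eq:sandwich}
\end{equation}
The last batch is independent of $W_1,\ldots,W_H$. Since $(2K+2)\alpha=\omega$, Lemma~\ref{lem:one-step} also gives, at every $(h,x,a)$,
\begin{equation}
\Qop_h^{2K\alpha}W_{h+1}-\kappa\ \le\ \widehat\Qop_h^{(2K+1)\alpha}W_{h+1}\ \le\ \Qop_h^\omega W_{h+1}+\kappa .
\label{eq:last}
\end{equation}
Each batch uses the lemma at most $2HX|\Aset|$ times. All instances of \eqref{eq:sandwich} and \eqref{eq:last} thus hold with probability at least $1-4(K+1)HX|\Aset|e^{-L}=1-\zeta$. We work on this event.

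\step{Step 3: Propagate the invariant.}
For the analysis, set $W_0=V_0^\star$. We claim that for each $0\le j\le K$, with $\ell=H/2^j$, there are constants $\beta_h\ge0$ indexed by $h\in\{0,\ell,\ldots,H-\ell\}$ such that
\begin{equation}
W_h\le\Top^{2j\alpha}_{h:h+\ell}W_{h+\ell}+\beta_h,\qquad\sum\nolimits_h\beta_h\le j\kappa H .
\label{eq:invariant}
\end{equation}
For $j=0$ this is the identity $V_0^\star=\Top^0_{0:H}g_H$. Assume the claim for $j-1$, and consider one of its blocks $[h,h+2\ell]$. The lower bound in \eqref{eq:sandwich} at the midpoint $h+\ell$ gives
\[
W_h\le\Top^{(2j-2)\alpha}_{h:h+\ell}\Big(\Top^{(2j-2)\alpha}_{h+\ell:h+2\ell}W_{h+2\ell}\Big)+\beta_h
\le\Top^{(2j-2)\alpha}_{h:h+\ell}W_{h+\ell}+\beta_h+\kappa\ell .
\]
Since $\psi_\theta$ is nondecreasing in $\theta$, the left half satisfies \eqref{eq:invariant} with constant $\beta_h+\kappa\ell$. By the upper bound in \eqref{eq:sandwich}, the right half satisfies it with constant $\kappa\ell$. There are $H/(2\ell)$ blocks, so the sum of the constants grows by $\kappa H$. This proves the claim.

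\step{Step 4: Extract the policy.}
Combine \eqref{eq:invariant} for $j=K$ with \eqref{eq:last} and the greedy choice of $\pi_h$:
\[
W_h(x)\le\Qop^\omega_hW_{h+1}(x,\pi_h(x))+\beta_h+2\kappa .
\]
Let $R\in[0,1]$ be the total reward of $\pi$ from $x\in\mathcal X_0$ under $P$. By the tower property, composing these fixed-policy backups gives $\omega^{-1}\log\E e^{\omega R}$. Hoeffding's lemma bounds this by $\E R+\omega/8$. Therefore
\[
V_0^\star(x)\le\E R+\frac\omega8+(K+2)\kappa H
\le\E R+\frac\omega8+\frac{46(K+2)^2HL}{\omega n}\le\E R+\omega .
\]
This proves the proposition.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
We first isolate what the linear program needs, then verify it for the two variants. Fix $\pi^\circ\in\Pi_{\rho,\nu}$ with $J_P(\pi^\circ)\ge V^\star_{\rho,\nu}-\eps/4$, and put $u^\circ=u(\pi^\circ)$. Lemma~\ref{lem:rounding} gives $u_i^\circ\ge1-\delta_i+\rho$ for $i\in[m]$.

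\step{Step 1: Analyze the linear program.}
\begin{lemma}[Certified selection]
\label{lem:select}
Suppose $\|\widehat u(\pi)-u(\pi)\|_\infty\le\omega$ for all $\pi\in\mathcal L$. Suppose also that some mixture $\bar\pi$ of $\mathcal L$ has $u_0(\bar\pi)\ge u_0^\circ-2\omega$ and $u_i(\bar\pi)\ge1-\delta_i+\rho-2\omega$ for $i\in[m]$. Then \eqref{eq:lp} is feasible and $\widehat\pi$ is an $\eps$-solution.
\end{lemma}
\begin{proof}
Both $u$ and $\widehat u$ are linear in the mixture weights. Since $\rho\ge4\omega$, the mixture $\bar\pi$ is feasible for \eqref{eq:lp}. The output has $u_i(\widehat\pi)\ge1-\delta_i$, so it is safe by Lemma~\ref{lem:rounding}. Optimality gives $u_0(\widehat\pi)\ge u_0(\bar\pi)-2\omega\ge u_0^\circ-4\omega$. By Lemma~\ref{lem:rounding} again,
\[
J_P(\widehat\pi)\ge J_P(\pi^\circ)-\frac\eps4-\frac{4\omega}{1-\gamma}\ge V^\star_{\rho,\nu}-\eps.\qedhere
\]
\end{proof}

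\step{Step 2: Find a good mixture.}
Suppose each $\pi_\lambda$ with $\lambda\in\Lambda$ is $\omega$-optimal for $\lambda^\top u$. Every probability vector $\lambda$ is within $\ell_1$-distance $\omega$ of some $\lambda'\in\Lambda$. Since $\|u(\pi_{\lambda'})-u^\circ\|_\infty\le1$, we get $\lambda^\top(u(\pi_{\lambda'})-u^\circ)\ge-2\omega$. The minimax theorem for matrix games gives
\[
\max_w\min_{0\le i\le m}\sum_{\pi\in\mathcal L}w_\pi\big(u_i(\pi)-u_i^\circ\big)
=\min_\lambda\max_{\pi\in\mathcal L}\lambda^\top\big(u(\pi)-u^\circ\big)\ge-2\omega .
\]
Thus the mixture required by Lemma~\ref{lem:select} exists.

\step{Step 3: Count samples when $m\le d_0$.}
By Proposition~\ref{prop:bisect} and a union bound, all $\pi_\lambda$ are $\omega$-optimal with probability at least $1-\zeta/2$. Given $\mathcal L$, Hoeffding's inequality shows that all estimates are $\omega$-accurate with probability at least $1-\zeta/2$. Lemma~\ref{lem:select} then applies.

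We have $H=O(\iota/(1-\gamma))$ and $K=O(\iota)$. Also $|\Lambda|\le(\lceil(m+1)/\omega\rceil+1)^m$ and $m\le|\Sset|$, so $\log X+\log|\Lambda|=O(m\iota)$. The number of samples per row is
\[
(K+1)n+MH=O\!\left(\frac{m\iota^5}{(1-\gamma)\omega^2}\right).
\]
Finally, $|\Sset||\Aset|/((1-\gamma)\omega^2)\le64D_\star$.

\step{Step 4: Count samples when $d_0<m$.}
This step is the argument of \citep{LuYi}. Their row-coverage lemma, a consequence of the method of types, states the following. With $n$ samples per row and probability at least $1-\zeta$, every row satisfies
\[
\mathrm{KL}(\widehat P_{s,a}\|P_{s,a})\le\kappa_n:=\frac{(d_0-1)\log(n+1)+\log(|\Sset||\Aset|/\zeta)}n .
\]
For every policy, the chain rule and Pinsker's inequality then bound the total variation distance between the two $H$-step trajectory laws by $\sqrt{H\kappa_n/2}$. This is at most $\omega/2$ for some $n=O(d_0H\iota/\omega^2)$. Hence $\widehat u$ is $\omega/2$-accurate for all policies, and each $\pi_\lambda$ is $\omega$-optimal. Steps 1 and 2 apply.

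\step{Step 5: Count components and operations.}
Apart from nonnegativity, \eqref{eq:lp} has $m+1$ constraints. A basic solution thus has at most $m+1$ positive weights. For fixed $m$, both $X$ and $|\Lambda|$ are polynomial in the stated parameters. Candidates and estimates are computed by dynamic programming, and the bases of \eqref{eq:lp} can be enumerated in polynomial time.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We build a block in which one special row is hard to find. We then embed it in three families of CCMDPs, in each of which an $\eps$-solution reveals that row. Unused states are absorbing and unreachable, surplus actions duplicate listed ones, and unused constraints have $(c_i,d_i,\delta_i)=(0,1,1/2)$. Unspecified rewards and costs are zero.

\step{Step 1: Build the hidden-row block.}
Let $2^\ell$ be the largest power of two not exceeding $|\Sset|/4$. The block contains a binary tree of depth $\ell$, in which actions select children deterministically. The tree has fewer than $|\Sset|/2$ states. At each leaf, one action called \emph{leave} moves to a state $o_1$. The other leaf--action pairs are the \emph{hidden rows}. Their number is $R=2^\ell(|\Aset|-1)\ge\max\{8,|\Sset||\Aset|/12\}$.

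Fix an integer $k\ge1$ and $q,\chi\in(0,1]$. There are $2k$ exit states $(j,\sigma)\in[k]\times\{\pm1\}$. Hidden row $z$ has a parameter $\vartheta_z\in[-1,1]^k$. It stays at its leaf with probability $1-q$ and moves to $(j,\sigma)$ with probability
\[
q\,\frac{1+\sigma\chi\vartheta_{z,j}}{2k}.
\]
A special row $z^\star$ is drawn uniformly. Its parameter is drawn from a prior $\mathsf P_1$, and the other parameters are drawn independently from a prior $\mathsf P_0$. Nothing else in our instances depends on these draws.

\begin{lemma}[Finding the special row]
\label{lem:needle}
There is a universal $k_0$ such that, for $k=1$ and for every $k\ge k_0$, there are priors $\mathsf P_0,\mathsf P_1$ and numbers $0\le a_0<a_1\le1$ with the following properties.
\begin{enumerate}
\item The gap $\Gamma=a_1-a_0$ is at least $c/\log^2(2k)$. For $b\in\{0,1\}$, we have $|\,\|\vartheta\|_1/k-a_b|\le\Gamma/8$ almost surely under $\mathsf P_b$.
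\item Any procedure that finds $z^\star$ with probability at least $2/3$ from at most $D$ adaptive queries has $D\ge Rk/(96q\chi^2)$.
\end{enumerate}
For $k=1$, the prior $\mathsf P_b$ is the point mass at $b$, and $a_b=b$.
\end{lemma}

The proof is in Appendix~\ref{app:needle}. In Steps 2--5, take $H_0=\lceil(1-\gamma)^{-1}\rceil$ and $q=1/H_0$. The hypotheses give $\gamma\ge1/2$, $\gamma^\ell\ge1/4$, and $\gamma^{H_0}\ge1/8$. Let $\tau$ be the time at which an exit state is entered, with $\tau=\infty$ if there is none. Under any fixed policy, the joint law of $\tau$ and the history before $\tau$ does not depend on the parameters $\vartheta_z$.

\step{Step 2: Prove the reward term.}
Take $k=1$ and $\chi=100(1-\gamma)\eps$. Start at the root, make $o_1$ and both exits absorbing, and give reward one at $(1,+1)$. All constraints are unused. With $\tilde p_z=\E_\pi[\gamma^\tau\ind\{\text{exit through }z\}]$,
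\[
J_P(\pi)=\frac{\sum_z\tilde p_z+\chi\tilde p_{z^\star}}{2(1-\gamma)},\qquad
\sum_z\tilde p_z\le\tilde p:=\frac{\gamma^{\ell+1}q}{1-\gamma(1-q)} .
\]
Since $1-\gamma\le2q$, we have $\tilde p\ge1/24$. Always playing $z^\star$ gives $\tilde p_{z^\star}=\tilde p$. A policy with $\tilde p_{z^\star}\le\tilde p/2$ loses at least $\chi/(96(1-\gamma))>\eps$. Every $\eps$-solution thus has $z^\star=\arg\max_z\tilde p_z$, and the learner can compute the numbers $\tilde p_z$ of its output. Lemma~\ref{lem:needle} gives $D\ge c|\Sset||\Aset|/((1-\gamma)^3\eps^2)$.

\step{Step 3: Decode from a guessing game.}
From now on let $\chi=300\rho/\Gamma$, which is at most one by the condition on $\rho$. Suppose the root is entered at a fixed time $t_0$, and a guess $y\in\{\pm1\}^k$ has been made by then. Put $T=t_0+\ell+H_0$. A trajectory \emph{wins} if $\tau\le T$ and its exit $(j,\sigma)$ has $\sigma=y_j$.

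Let $p_z$ be the probability of exiting through $z$ by time $T$. The learner can compute it for its output. We have $\sum_zp_z\le\bar p:=1-(1-q)^{H_0}$ and $\bar p\ge1/2$. Given the past and an exit through $z$, the event $\sigma=y_j$ has probability $(1+\chi y^\top\vartheta_z/k)/2$. Hence
\[
\Pp_\pi(\mathrm{win})\le\sum\nolimits_zp_z\,\frac{1+\chi\|\vartheta_z\|_1/k}2 .
\]
The \emph{reference policy} guesses the signs of $\vartheta_{z^\star}$, goes to the leaf of $z^\star$, and plays $z^\star$. It leaves if it is still there at time $T$. It wins with probability at least
\[
w^\star:=\bar p\,\frac{1+\chi(a_1-\Gamma/8)}2 .
\]
Any policy with $p_{z^\star}\le\bar p/2$ wins with probability at most
\[
\bar p\,\frac{1+\chi(a_1-\Gamma/2+\Gamma/8)}2\le w^\star-\frac{\chi\Gamma}{16}<w^\star-17\rho .
\]
Consequently,
\begin{equation}
\Pp_\pi(\mathrm{win})\ge w^\star-17\rho\quad\Longrightarrow\quad z^\star=\arg\max\nolimits_zp_z .
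\label{eq:decode}
\end{equation}
In the next two steps all rewards are zero and $\delta_1=1-w^\star+\rho$.

\step{Step 4: Prove the safety term for one constraint.}
Use the states of Step 2, with $k=1$, $t_0=0$, and $y=+1$. Let $c_1$ be zero at $(1,+1)$ and one elsewhere, and put $d_1=(1-\gamma^T)/(1-\gamma)+\gamma^T/2$. Winning trajectories have $C_1\le d_1-\gamma^T/2\le d_1-\nu$. All others have $C_1>d_1$. The reference policy thus belongs to $\Pi_{\rho,\nu}$, and every safe policy wins with probability at least $w^\star-\rho$. By \eqref{eq:decode} and Lemma~\ref{lem:needle}, $D\ge c|\Sset||\Aset|/((1-\gamma)\rho^2)$.

\step{Step 5: Enforce the guess with many constraints.}
\emph{Test vectors.} For a universal integer $C'$ and $m'=C'k$, there are $f_1,\ldots,f_{m'}\in\{\pm1\}^k$ such that
\begin{equation}
\big|\{i:f_i^\top Z\ge\|Z\|_2/2\}\big|\ge m'/16\qquad\text{for every }Z\in\mathbb R^k .
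\label{eq:frame}
\end{equation}
Indeed, a uniform sign vector $f$ has $\E(f^\top Z)^4\le3\|Z\|_2^4$. The Paley--Zygmund inequality and symmetry give $\Pp(f^\top Z\ge\|Z\|_2/2)\ge3/32$. For $m'$ independent draws, the expected largest deviation of empirical frequencies over a class of VC dimension $V$ is $O(\sqrt{V/m'})$ \citep[Theorem~8.3.23]{Vershynin}. Halfspaces have $V=k+1$, so this deviation is at most $1/32$ for large $C'$. Some draw then satisfies \eqref{eq:frame}.

Take $k=\lfloor k_\star/(C'+8)\rfloor$. If $k<k_0$, then $k_\star$ is bounded and Step 4 suffices. Otherwise $4k\le|\Sset|/2$, $2k+1\le d_0$, $m'+1\le m$, and $\gamma^k\ge1/2$.

\emph{States.} The process starts with a chain of $k$ guessing states. At the $j$-th, visited at time $j-1$, the action selects $y_j$. The chain leads to the root, so $t_0=k$ and $\gamma^T\ge1/64$. Every exit state moves to $o_1$. From there the process follows the cycle $o_1\to\cdots\to o_k\to o_1$ forever.

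\emph{Costs.} Let $\xi=1/256$, and let $e_j$ be the coordinate vectors of $\mathbb R^k$. Assign each state--action pair a displacement $v(s,a)$:
\begin{itemize}
\item at the $j$-th guessing state, $v=\xi\gamma^{1-j}y_je_j$;
\item at exit $(j,\sigma)$, $v=-\xi\sigma e_j$;
\item at $o_j$, the action selects $v\in\{-e_j,0,e_j\}$;
\item elsewhere, $v=0$.
\end{itemize}
Then $\|v\|_1\le1$. Put $Z=\sum_t\gamma^tv(s_t,a_t)$ and $G=\xi\gamma^T(1-\gamma)/2$. The first constraint has cost $c_1=\|v\|_1$ on the cycle, cost zero elsewhere, and budget $d_1=\xi(k-\gamma^T)+G$. For $i\in[m']$, add the test constraint
\[
c_{i+1}=\frac{1+f_i^\top v}2,\qquad d_{i+1}=\frac1{2(1-\gamma)}+\nu,\qquad\delta_{i+1}=\rho .
\]
It is violated exactly when $f_i^\top Z>2\nu$.

Let $Y$ be the part of $Z$ accumulated outside the cycle. If the trajectory exits at $(j,\sigma)$, then $Y=\xi y-\xi\gamma^\tau\sigma e_j$ and $\|Y\|_1=\xi(k-\gamma^\tau\sigma y_j)$. Otherwise $Y=\xi y$. Therefore
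\begin{equation}
\|Y\|_1\le d_1-G\ \text{ on winning trajectories},\qquad
\|Y\|_1\ge d_1+G\ \text{ on all others}.
\label{eq:norm-gap}
\end{equation}

\emph{The interior set is nonempty.} The reference policy first visits $o_j$ at a time $t_j\le T+k$, so $|Y_j|\le2\xi\le\gamma^{t_j}$. Since $\gamma^k\ge1/2$, the greedy expansion writes every number in $[0,1]$ as $\sum_{l\ge0}\epsilon_l\gamma^{kl}$ with $\epsilon_l\in\{0,1\}$. Apply this to $|Y_j|\gamma^{-t_j}$, and let the policy choose $-\epsilon_l\operatorname{sign}(Y_j)e_j$ at time $t_j+kl$. Then $Z=0$ and $C_1=\|Y\|_1$. Each test cost equals $d_{i+1}-\nu$ on every trajectory. By \eqref{eq:norm-gap} and $\nu\le G$, the policy belongs to $\Pi_{\rho,\nu}$.

\emph{Every safe policy reveals $z^\star$.} The condition $\nu\le c(1-\gamma)^2$ ensures $G/(2\sqrt k)>2\nu$. By \eqref{eq:frame}, a trajectory with $\|Z\|_1\ge G$ then violates at least $m'/16$ tests. Averaging over the tests shows that a safe policy has $\Pp_\pi(\|Z\|_1\ge G)\le16\rho$. The triangle inequality gives $\|Z\|_1\ge\|Y\|_1-C_1$. By \eqref{eq:norm-gap}, a trajectory that does not win has $C_1>d_1$ or $\|Z\|_1\ge G$. Hence
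\[
\Pp_\pi(\mathrm{win})\ge1-\delta_1-16\rho=w^\star-17\rho .
\]
Now \eqref{eq:decode} and Lemma~\ref{lem:needle} give $D\ge c|\Sset||\Aset|k/((1-\gamma)\rho^2\log^4(2k))$.

\step{Step 6: Combine the families.}
The learner must succeed on every family. Thus $D$ is at least the larger of the reward and safety bounds, and hence at least half their sum.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:needle}}
\label{app:needle}
Let $n=\lfloor k/(32q\chi^2)\rfloor$. We construct priors under which the laws of $n$ samples from one row are within total variation distance $1/8$. We then apply a coupling argument.

\step{Step 1: Construct the priors.}
For $k=1$, the KL divergence of one sample under $\vartheta=1$ from one under $\vartheta=0$ is at most their chi-square divergence $q\chi^2$. Pinsker's inequality gives the distance bound.

For large $k$, let $N=4\lceil\log_2k\rceil$. For $b\in\{0,1\}$, let $\mathsf p_b$ be the law of $\cos(2\pi(I+b/2)/N)$, with $I$ uniform on $\{0,\ldots,N-1\}$. For $l<N$, the function $\cos^l$ is a trigonometric polynomial of degree below $N$, so the two laws have the same $l$-th moment. Summing sines in arithmetic progression gives their mean absolute values:
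\[
a_0=\frac2N\cot\frac\pi N,\qquad a_1=\frac2{N\sin(\pi/N)},\qquad
\Gamma=\frac2N\tan\frac\pi{2N}\ge\frac\pi{N^2}.
\]
Let $\mathsf P_b$ be $\mathsf p_b^{\otimes k}$ conditioned on $|\,\|\vartheta\|_1/k-a_b|\le\Gamma/8$. By Chebyshev's inequality, conditioning moves each prior by at most $16/(k\Gamma^2)$ in total variation.

\step{Step 2: Bound the distance between the sample laws.}
Consider first the product priors. Label each sample by its index $j$, or by ``stay''. The labels are independent of $\vartheta$. Condition on them, and let $n_j$ count the samples with label $j$. The groups of signs with different labels are independent. Relative to the uniform law, the signs of group $j$ have density
\[
\E_{t\sim\mathsf p_b}\prod_{i=1}^{n_j}(1+\chi t\sigma_i)
=\sum_{I\subseteq[n_j]}\chi^{|I|}\,\E_{t\sim\mathsf p_b}\big[t^{|I|}\big]\prod_{i\in I}\sigma_i .
\]
The terms with $|I|<N$ do not depend on $b$. By Cauchy--Schwarz and Parseval, the two laws of this group are within total variation distance $(\sum_{l\ge N}\binom{n_j}l\chi^{2l})^{1/2}$. Also $\E\binom{n_j}l\le(nq/k)^l/l!$ and $nq\chi^2/k\le1$. Sum over $j$ and apply Jensen's inequality. Since $N!\ge2^N\ge k^4$, the total distance is at most
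\[
k\Big(\sum\nolimits_{l\ge N}1/l!\Big)^{1/2}\le k\sqrt{2/N!}\le\sqrt2/k .
\]
For the conditioned priors it is at most $\sqrt2/k+32/(k\Gamma^2)$. This is below $1/8$ for $k\ge k_0$.

\step{Step 3: Couple with a null experiment.}
In the null experiment all rows use $\mathsf P_0$, and $z^\star$ is an independent uniform index. Draw the sample stream of each row in advance. Couple the two experiments so that they share $z^\star$, the internal randomness, and all streams other than that of $z^\star$. Make the first $n$ samples of that stream agree with probability at least $7/8$. When they agree, the two runs coincide unless the null run queries $z^\star$ more than $n$ times.

The null run is independent of $z^\star$. It therefore makes that many queries with probability at most $D/(R(n+1))$, and it outputs $z^\star$ with probability at most $1/R\le1/8$. Thus
\[
\frac23\le\frac18+\frac18+\frac D{R(n+1)},
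\]
which gives $D\ge R(n+1)/3\ge Rk/(96q\chi^2)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}
We construct the instances and then show that a successful deterministic policy must play the special row.

\step{Step 1: Construct the instances.}
Use the block of Appendix~\ref{app:lower} with $k=\lfloor d_0/8\rfloor\ge k_0$, $q=1$, and $\chi=300\rho/\Gamma$. The condition on $\rho$ gives $\chi\le1/(4k)$. Start at the root and make $o_1$ absorbing. At each exit, the policy either \emph{rejects} and moves to $o_1$, or \emph{accepts} and moves to a second absorbing state. Reward and cost equal one in that state and zero elsewhere. Set
\[
d_1=\frac1{32},\qquad\delta_1=\frac12+\frac\chi2\Big(a_1+\frac\Gamma8\Big)+\rho\le\frac12+\chi .
\]
Recall that $\gamma^{\ell+2}\ge1/16$. A policy that accepts with probability $p$ has violation probability $p$ and return $p\gamma^{\ell+2}/(1-\gamma)$.

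Consider the deterministic stationary policy that plays $z^\star$ and accepts the $k$ exits $(j,\operatorname{sign}\vartheta_{z^\star,j})$, with $\operatorname{sign}0=+1$. It accepts with probability $p^\circ=\frac12+\frac\chi{2k}\|\vartheta_{z^\star}\|_1\le\delta_1-\rho$, so it lies in $\Pi_{\rho,\nu}$. A successful output must therefore satisfy
\begin{equation}
p^\circ-16\rho\le p\le\delta_1 .
\label{eq:window}
\end{equation}

\step{Step 2: Recover the special row.}
A deterministic policy that leaves has $p=0$ and fails \eqref{eq:window}. Any other deterministic policy plays a single hidden row $z$ and accepts a set $E$ of exits, because only one history leads to each exit. Then
\[
p=\frac{|E|}{2k}+\frac\chi{2k}\sum_{(j,\sigma)\in E}\sigma\vartheta_{z,j},
\qquad
\Big|p-\frac{|E|}{2k}\Big|\le\frac\chi{2k}\|\vartheta_z\|_1 .
\]
If $|E|>k$, then $p\ge\frac12+\frac1{2k}-\frac\chi2>\delta_1$. If $|E|\le k$ and $z\ne z^\star$, then
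\[
p\le\frac12+\frac\chi2\Big(a_0+\frac\Gamma8\Big)\le p^\circ-\frac{3\chi\Gamma}8<p^\circ-16\rho .
\]
Thus \eqref{eq:window} forces $z=z^\star$. Lemma~\ref{lem:needle} gives $D\ge Rk/(96\chi^2)$, which proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}
We bound the regret of the policy updates, then that of the weights, and finally apply Lemma~\ref{lem:select}. Let $\pi^\circ$ and $u^\circ$ be as in Appendix~\ref{app:upper}, and put $L=\log(2(m+2)|\Aset|/\zeta)$. We analyze only the run with $v_0=\omega\lfloor u_0^\circ/\omega\rfloor$. This choice does not depend on the data, and $v\le u^\circ$ coordinatewise.

\step{Step 1: Bound the policy regret.}
The update telescopes, and $\pi_h^{T+1}(a\mid x)\le1$. Hence, for every $(h,x,a)$,
\begin{equation}
\sum\nolimits_{t=1}^T\big[Q_h^t(x,a)-V_h^t(x)\big]\le\theta^{-1}\log|\Aset| .
\label{eq:local-regret}
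\end{equation}
Let $\E^\circ$ integrate over an independent trajectory of $\pi^\circ$ under $P$, with the tables held fixed. Put $\bar V^t=\sum_s\mu(s)V_0^t(s,0)$. Telescoping along this trajectory gives
\[
(\lambda^t)^\top u^\circ-\bar V^t=\sum_{h<H}\E^\circ\big[Q_h^t(x_h,a_h)-V_h^t(x_h)\big]+\sum_{h<H}\xi_{t,h},
\]
where
\[
\xi_{t,h}=\E^\circ\big[V^t_{h+1}(x_{h+1})-V^t_{h+1}(F_h^t(s_h,a_h),B_h(x_h,a_h))\big].
\]
Reveal the layers $F_h^t$ in order of increasing $t$ and, within a table, decreasing $h$. The function $V^t_{h+1}$ takes values in $[0,1]$ and is determined before $F_h^t$ is revealed. Thus the $\xi_{t,h}$ are martingale differences bounded by one. By Azuma's inequality, their sum is at most $\sqrt{2THL}$ with probability at least $1-e^{-L}$.

Unrolling the recursion shows that $V_0^t(s,0)=\psi_\theta(\sum_i\lambda_i^tU_i)$ for a run of $\pi^t$ on $F^t$ started from $s$. Hoeffding's lemma gives $\bar V^t\le(\lambda^t)^\top y^t+\theta/8$. Together with \eqref{eq:local-regret}, this yields
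\begin{equation}
\frac1T\sum_t(\lambda^t)^\top(u^\circ-y^t)\le\frac\theta8+\frac{H\log|\Aset|}{\theta T}+\sqrt{\frac{2HL}T}.
\label{eq:policy-regret}
\end{equation}

\step{Step 2: Bound the weight regret.}
The losses $y_i^t-v_i$ lie in $[-1,1]$. The exponential-weights bound \citep[Theorem~2.2]{CBL}, rescaled to this interval, states that for every $i$,
\[
\frac1T\sum_t(\lambda^t)^\top(y^t-v)\le\frac1T\sum_t(y_i^t-v_i)+\frac\theta2+\frac{\log(m+1)}{\theta T}.
\]
The policy $\pi^t$ is determined before $F^t$ is drawn. Azuma's inequality thus gives $\sum_t(y_i^t-u_i(\pi^t))\le\sqrt{2TL}$ for all $i$, with probability at least $1-(m+1)e^{-L}$. Combine these bounds with \eqref{eq:policy-regret} and $v\le u^\circ$. With probability at least $1-\zeta/2$, the returned mixture $\bar\pi$ satisfies, for $0\le i\le m$,
\[
u_i(\bar\pi)\ge v_i-\frac{5\theta}8-\frac{2HL}{\theta T}-2\sqrt{\frac{2HL}T}
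\ge v_i-\Big(\frac5{16}+\frac1{16}+\frac{\sqrt2}4\Big)\omega\ge v_i-\omega .
\]

\step{Step 3: Select the output and count samples.}
Since $v_0\ge u_0^\circ-\omega$, the policy $\bar\pi\in\mathcal L$ meets the mixture condition of Lemma~\ref{lem:select}. The evaluation tables meet its accuracy condition with probability at least $1-\zeta/2$. The output is therefore an $\eps$-solution with probability at least $1-\zeta$.

The list has at most $1+1/\omega$ members. The number of samples per row is $(T+M)H=O(H^2(\iota+\log m)/\omega^2)$. Substituting $H=O(\iota/(1-\gamma))$ and $|\Sset||\Aset|/((1-\gamma)\omega^2)\le64D_\star$ proves the theorem.\hfill$\square$

\end{document}
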